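# When Can One Design Serve Every Objective? Gaussian Experiments under Empirical Bayes Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Bayes designer estimates a prior from earlier studies and optimizes a new experiment for a stated objective. We ask for which priors the objective can be left unstated. Under a mild nondegeneracy condition, all decision problems about a payoff-relevant state agree on the ranking of stratified designs if and only if the state is a function of one linear index and the relevant stratum effects equal a multiple of that index plus independent Gaussian noise. No moment or smoothness conditions are needed. When this structure fails and the prior is, for example, log-concave or compactly supported, two fixed objectives disagree at almost every design. For discrete priors such as the NPMLE, we determine exactly when objective-free dominance requires the Loewner order. With two strata it does. With three, a design that drops a stratum can dominate the balanced design for every objective, including estimation of the dropped stratum's effect.

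## 1 Introduction

An experiment is designed once and used many times. The same trial may supply a point estimate to a journal, an approval decision to a regulator, and a rollout decision to a ministry. Earlier studies can give these users a common prior, but their objectives still differ. When is a common prior enough for them to agree on the design?

You (2026) develops an empirical Bayes (EB) approach to design in which the prior is either a fitted Gaussian or the nonparametric maximum likelihood estimator (NPMLE). Section 5.4 of that paper gives two sufficient conditions for agreement. A design with smaller sampling covariance in the Loewner order is better for everyone. And if the prior is Gaussian and payoffs depend on a linear index, such as the average treatment effect (ATE), everyone ranks all designs by the posterior variance of the index. A closing remark notes that other priors or nonlinear states can make the ranking depend on the objective. This paper determines how far each condition is necessary.

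Section 3 characterizes complete agreement for an arbitrary prior and an arbitrary, possibly nonlinear or vector-valued, state. Agreement forces the state to be a function of a linear index, and it forces the prior to be Gaussian conditional on that index. The distribution of the index itself is unrestricted. For a class of priors containing both EB estimators, there is no intermediate case: either all objectives agree everywhere, or two objectives disagree almost everywhere.

Section 4 studies agreement on a single pair of designs under a discrete prior. Here the Loewner order need not be necessary. What matters is precision along the directions that join an atom of the prior to the convex hull of the atoms. Weak improvement in these directions is necessary for dominance, and strict improvement is sufficient in large samples.

Three literatures are closest. The first is the comparison of normal experiments (Blackwell, 1953). Hansen and Torgersen (1974) show that the Loewner order is necessary and sufficient when the parameter ranges over $\mathbb R^d$. Liang, Mu, and Syrgkanis (2022) use the complete ranking under a Gaussian prior and linear index to solve dynamic information acquisition for all objectives at once. We know of no earlier converse to that ranking.

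The second is dominance in large samples. Mu et al. (2021) treat two states, Farooq et al. (2024) treat finitely many states and outcomes, and Haapasalo (2026) allows general outcome spaces. Their sufficiency theorems require bounded likelihood ratios, which Gaussian experiments lack. Finite-order Rényi inequalities alone do not suffice in general (Balsubramani, 2026; Liu, 2026). Our necessary condition evaluates the Rényi quantities from this literature at Gaussians, and our sufficiency proof constructs the garbling directly. Gaussian experiments on finitely many states are compared for a restricted class of decision problems in *The Dividing-the-Pie Order* (2026).

The third is the characterization of the normal law (Kagan, Linnik, and Rao, 1973). Our proof uses the standard heat equation for posterior means. One step, which passes from shared level sets to flat level sets, is in the spirit of rigidity results for isothermic surfaces (Magnanini and Sakaguchi, 2002).

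Section 2 sets out the model, Sections 3 and 4 state the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 General Setup

**Prior and designs.** The stratum effects $\theta\in\mathbb R^d$, $d\ge2$, have a fixed prior $G$. This may be the cross-study distribution or an estimate of it. A design is a precision matrix $P\succeq0$, and it produces
$$X=P^{1/2}\theta+Z,\qquad Z\sim\mathcal N(0,I_d)\text{ independent of }\theta .$$
For invertible $P$, this amounts to observing $\hat\theta\sim\mathcal N(\theta,P^{-1})$.

A *stratified design* is a vector $t\in[0,\infty)^d$, with $P=T:=\operatorname{diag}(t)$. A *budget set* is a set $\{t\ge0:c't\le1\}$ with $c\in(0,\infty)^d$.

**Objectives.** The payoff-relevant state is $s=f(\theta)$, where $f$ is a Borel map into a Euclidean space. An *objective* consists of a compact Euclidean action set and a bounded Borel welfare function $W(a,s)$. The value of a design is
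$$U_W(P)=\sup_{a(\cdot)}\mathbb E\big[W(a(X),s)\big],$$
where the supremum is over Borel decision rules.

**Dominance.** Design $P_1$ *dominates* $P_2$ if $U_W(P_1)\ge U_W(P_2)$ for every objective. A set of designs is *completely ranked* if, of any two members, one dominates the other. Both notions hold $(G,s)$ fixed.

## 3 Complete Rankings of Stratified Designs

### 3.1 Characterization

**Definition 1 (Gaussian index structure).** The pair $(G,s)$ has *Gaussian index structure* if there are a set of strata $J$ and an index $\omega=\alpha'\theta_J$ such that:

1. $s$ is almost surely a function of $\omega$;
2. $\theta_J=b\,\omega+\xi$ for a constant vector $b$, where $\xi$ is Gaussian with covariance $\Omega\succeq0$ and is independent of $\omega$;
3. $\theta_{J^c}$ is independent of $\theta_J$.

The last condition allows for strata that have no bearing on the problem.

**Assumption 1 (Nondegeneracy).** (i) The law of $s$ is not concentrated on two or fewer points. (ii) For some stratum $g$, $s$ is not independent of $\theta_g$.

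**Theorem 1 (Complete rankings).** *Under Assumption 1, the following are equivalent:*

*(a) Some budget set is completely ranked.*

*(b) The set of all stratified designs is completely ranked.*

*(c) $(G,s)$ has Gaussian index structure.*

*In that case every value $U_W(t)$ is a nondecreasing function of*
$$\kappa(t)=b'T_J^{1/2}\big(I+T_J^{1/2}\Omega T_J^{1/2}\big)^{-1}T_J^{1/2}b. \tag{1}$$

The substance is that (a) implies (c). In a complete ranking, a small experiment on all strata must tie with some experiment on a single stratum. Posterior beliefs about $s$ then move along a curve, although the data are $d$-dimensional. For this to persist as each $t_g$ varies, beliefs must depend on one linear statistic, and the prior must be Gaussian in the remaining relevant directions.

Under a nondegenerate Gaussian prior, the theorem says that agreement holds exactly when $s$ is a function of a linear index. It fails, for example, for the largest subgroup effect $\max_g\theta_g$. For the ATE, the theorem restricts the prior.

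**Corollary 1 (Average treatment effect).** *Let $G$ have finite nonsingular covariance $V$. Let $s=\pi'\theta$, with all $\pi_g>0$, satisfy Assumption 1(i).*

*(i) Stratified designs are completely ranked if and only if the regression residual $\theta-V\pi\,s/(\pi'V\pi)$ is Gaussian and independent of $s$.*

*(ii) In that case every objective weakly prefers a smaller value of $\pi'(V^{-1}+T)^{-1}\pi$.*

*(iii) If, in addition, the strata are independent, or the condition in (i) also holds for a weight vector not proportional to $\pi$, then $G$ is Gaussian.*

The criterion in (ii) is the one obtained from a Gaussian working prior with covariance $V$. So whenever an objective-free ranking exists, that working prior finds it, however skewed the ATE may be. By (i), no compactly supported prior covered by the corollary admits such a ranking.

### 3.2 Disagreement at Almost Every Design

A budget set contains very small and very unbalanced experiments. One might hope that objectives still agree among realistic designs, or at least on the best one. The following condition lets us rule this out.

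**Assumption 2 (Bounded posterior covariance).** For each $t\in(0,\infty)^d$, $\operatorname{Cov}(\theta\mid X=x)$ is bounded in $x$.

This holds for every compactly supported prior, including the NPMLE. By the Brascamp–Lieb inequality, it also holds for every log-concave prior, including the Gaussian.

**Theorem 2 (Disagreement almost everywhere).** *Suppose Assumptions 1 and 2 hold and $(G,s)$ lacks Gaussian index structure. Then there are two objectives whose values are real-analytic on $(0,\infty)^d$ and have linearly independent gradients outside a Lebesgue-null set. In particular, every nonempty open set of stratified designs contains a pair that these two objectives rank in strictly opposite ways.*

In the propensity-score problem of You (2026), the designer chooses $e\in[\underline e,1-\underline e]^d$ subject to $\sum_g\pi_gc_ge_g\le B$. The resulting precisions are
$$t_g(e_g)=N_g\Big(\frac{\sigma_{1g}^2}{e_g}+\frac{\sigma_{0g}^2}{1-e_g}\Big)^{-1},$$
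with all constants positive. Call an optimum *interior* if the overlap bounds are slack and the budget multiplier is positive.

**Corollary 2 (No common optimal propensities).** *Under the conditions of Theorem 2, for Lebesgue-almost every cost vector $c\in(0,\infty)^d$, the two objectives have no common interior optimum.*

## 4 Dominance under Discrete Priors

### 4.1 A Criterion for Pairs of Designs

The NPMLE can be taken to have finitely many atoms (Lindsay, 1983). We now ask which pairs of designs are ranked under such a prior. Designs in this section need not be stratified.

**Assumption 3 (Discrete prior).** The support of $G$ is $\{\vartheta_1,\dots,\vartheta_k\}$, with $k\ge2$, and $f$ takes distinct values at these points.

The second requirement holds for $s=\theta$, and it holds for $s=\pi'\theta$ for almost every $\pi$. Define the closed, generally nonconvex, cone
$$\mathcal C=\bigcup_{i=1}^k\Big\{\sum_{j}\lambda_j(\vartheta_i-\vartheta_j):\lambda\ge0\Big\},$$
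and write $\|v\|_P=(v'Pv)^{1/2}$.

**Theorem 3 (Dominance under a discrete prior).** *Suppose Assumption 3 holds.*

*(i) If $P_1$ dominates $P_2$, then $v'(P_1-P_2)v\ge0$ for all $v\in\mathcal C$.*

*(ii) For each $\gamma\in(0,1)$ there is a finite $L=L(\gamma,k,d)$ such that $P_1$ dominates $P_2$ whenever*
$$\|v\|_{P_2}\le\gamma\|v\|_{P_1}\ \text{ for all }v\in\mathcal C,\qquad\min_{i\ne j}\|\vartheta_i-\vartheta_j\|_{P_1}\ge L .$$

*In particular, if $v'(P_1-P_2)v>0$ on $\mathcal C\setminus\{0\}$, then $NP_1$ dominates $NP_2$ for all sufficiently large $N$.*

The dominance in (ii) is exact. One sample-size threshold works for all objectives and all positive weights on the atoms.

### 4.2 When the Loewner Order Is Necessary

**Corollary 3 (Necessity of the Loewner order).** *Suppose Assumption 3 holds and the atoms affinely span $\mathbb R^d$.*

*(i) Dominance coincides with the Loewner order if and only if $\mathcal C\cup(-\mathcal C)=\mathbb R^d$.*

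*(ii) This condition holds if $d=2$, or if some atom is interior to the convex hull of the atoms. It fails if $d\ge3$ and $k=d+1$.*

*(iii) No budget set contains a design that dominates all its members.*

**Example 1 (Dropping a stratum).** Let $s=\theta$, and let $G$ have the four atoms $(x,y,\rho xy)$, where $x,y\in\{-1,1\}$ and $\rho>0$. Compare the stratified design $P_1=\operatorname{diag}(N/2,N/2,0)$ with the balanced design $P_2=(N/3)I_3$.

At the atom $(1,1,\rho)$, the cone is generated by $(0,1,\rho)$, $(1,0,\rho)$, and $(1,1,0)$. The cones at the other atoms are reflections of this one. Thus $|v_3|\le\rho(|v_1|+|v_2|)$ on $\mathcal C$, and
$$v'(P_1-P_2)v=\tfrac N6\,(v_1^2+v_2^2-2v_3^2)\ \ge\ \tfrac N6\,(1-4\rho^2)(v_1^2+v_2^2),$$
with equality at $v=(1,1,2\rho)$.

If $\rho<1/2$ and $N$ is large, dropping stratum 3 is therefore weakly better for every objective, including estimation of $\theta_3$. If $\rho>1/2$, this fails for every $N$. Adding an atom at the origin, with any positive mass, also destroys the dominance.

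**Remark 1 (Large archives).** Suppose finitely supported estimates $\hat G_n$ converge weakly to a distribution with a density. Some support point of the limit is interior to the convex hull of finitely many others, and $\hat G_n$ eventually has atoms near each of these points. So $\hat G_n$ eventually has an interior atom. If $f$ separates its atoms, only Loewner comparisons survive under $\hat G_n$. This happens even when the limit is Gaussian and $s$ is the ATE, so that the limit ranks all designs.

## 5 Conclusion

Agreement on a prior yields agreement on design only under Gaussian index structure. For the ATE, that is a case in which a Gaussian working prior already gives the right ranking. A designer who moves to a nonparametric prior should therefore expect to need a specific objective. Some unanimous comparisons remain, and with few atoms they can go beyond the Loewner order.

Three questions remain open. Theorem 1 does not cover binary states or states independent of each stratum separately. Theorem 3 leaves open the boundary case in which the quadratic form is nonnegative on $\mathcal C$ but vanishes in some direction. Finally, our results show when objectives disagree, but do not bound the welfare lost by designing for the wrong one.

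## References

Balsubramani, A. (2026): "All You Need Is Log," arXiv:2606.27349.

Blackwell, D. (1953): "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24, 265–272.

Farooq, M. U., T. Fritz, E. Haapasalo, and M. Tomamichel (2024): "Matrix Majorization in Large Samples," *IEEE Transactions on Information Theory*, 70; arXiv:2301.07353.

Haapasalo, E. (2026): "Multivariate Majorization of Continuous Statistical Experiments," arXiv:2606.31296.

Hansen, O. H., and E. N. Torgersen (1974): "Comparison of Linear Normal Experiments," *Annals of Statistics*, 2, 367–373.

Kagan, A. M., Y. V. Linnik, and C. R. Rao (1973): *Characterization Problems in Mathematical Statistics*, Wiley.

Liang, A., X. Mu, and V. Syrgkanis (2022): "Dynamically Aggregating Diverse Information," *Econometrica*, 90, 47–80.

Lindsay, B. G. (1983): "The Geometry of Mixture Likelihoods: A General Theory," *Annals of Statistics*, 11, 86–94.

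Liu, S. L. (2026): "Blackwell Boundaries," arXiv:2609.35062.

Magnanini, R., and S. Sakaguchi (2002): "Matzoh Ball Soup: Heat Conductors with a Stationary Isothermic Surface," *Annals of Mathematics*, 156, 931–946.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021): "From Blackwell Dominance in Large Samples to Rényi Divergences and Back Again," *Econometrica*, 89, 475–506.

*The Dividing-the-Pie Order* (2026): arXiv:2612.33092.

You, Z. (2026): "Using Prior Studies to Design Experiments: An Empirical Bayes Approach," arXiv:2602.20581.

## Appendix: Proofs

### A.1 Preliminaries

Sections A.1–A.4 maintain Assumption 1, with strata labeled so that $s$ is not independent of $\theta_1$. Write $(\tau,0)$ for the design that samples only stratum 1, with precision $\tau$.

**Values.** The joint law of $(\theta,X)$ is continuous in $t$ in total variation, by dominated convergence. Hence every value is continuous on $[0,\infty)^d$. Values are nondecreasing in each $t_g$, since lowering a precision is a garbling.

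**Posteriors.** The statistic $Y_t=T^{1/2}X$ is sufficient. For a bounded Borel function $h=h(s)$ and $(t,y)\in(0,\infty)^d\times\mathbb R^d$, set
$$M_h(t,y)=\mathbb E\big[h\,e^{y'\theta-\theta'T\theta/2}\big],\qquad u_h=M_h/M_1,\qquad m=\nabla\log M_1 .$$
For these functions, $\nabla$ and $\partial_g$ denote derivatives in $y$. All three are real-analytic in $(t,y)$.

Given $Y_t=y$, the posterior mean of $h$ is $u_h$, and $\theta$ has posterior mean $m$ and covariance $\nabla m$. The density of $Y_t$ is $\varphi_T(y)M_1(t,y)>0$, where $\varphi_T$ is the $\mathcal N(0,T)$ density. Since $\partial_{t_g}M_h=-\frac12\partial_g^2M_h$,
$$\partial_{t_g}u_h+\tfrac12\partial_g^2u_h+m_g\,\partial_gu_h=0,\qquad g=1,\dots,d. \tag{A.1}$$
Because $h$ is a function of $\theta$, uniqueness of Laplace transforms gives
$$u_h(t,\cdot)=0\text{ on a nonempty open set}\ \Longrightarrow\ h=0\text{ a.s.} \tag{A.2}$$

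**Polynomial objectives.** Let $h=(h_1,h_2)$ take values in $[-1,1]^2$, and let $\Psi$ be a polynomial that is convex on this square. With actions in the square, the objective $W(a,s)=\Psi(a)+\nabla\Psi(a)'(h(s)-a)$ has value $\mathbb E\,\Psi(\mathbb E[h\mid Y_t])$.

Call two designs *tied* if they give the same value for every such objective. Every polynomial is a difference of two that are convex on the square. Hence, for each $h$, the vector $\mathbb E[h\mid Y_t]$ has the same law under tied designs.

Fix $h_*=h_*(s)$ with $|h_*|\le1$ and $\mathbb E[h_*\mid\theta_1]$ nonconstant. Let
$$U_*(t)=\mathbb E\big[\mathbb E[h_*\mid Y_t]^2\big].$$
This is the value of a polynomial objective. Uniqueness of Laplace transforms, applied to $\theta_1$, gives
$$U_*(\tau,0)>U_*(0)\qquad\text{for all }\tau>0. \tag{A.3}$$

**Lemma A.1 (Rigidity).** *Suppose every design in a nonempty open set $O\subset(0,\infty)^d$ is tied with some design $(\tau,0)$. Then $(G,s)$ has Gaussian index structure.*

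*Proof. Step 1: posterior means have parallel gradients.* Under $(\tau,0)$, the vector $\mathbb E[(h_1,h_2)\mid Y]$ is a smooth function of one scalar. It therefore lies in a Lebesgue-null subset of $\mathbb R^2$. The same holds under each $t\in O$.

Suppose $\nabla u_{h_1}$ and $\nabla u_{h_2}$ were linearly independent at some $(t,y)$ with $t\in O$. Then $(u_{h_1},u_{h_2})(t,\cdot)$ would be a submersion near $y$, and the preimage of that null set would be null there. This is impossible because $Y_t$ has a positive density. By analyticity, the two gradients are linearly dependent at every $(t,y)$, for all bounded $h_1,h_2$.

*Step 2: they depend on one linear statistic.* By Assumption 1(i), we can choose $h_1,h_2$ so that $1,h_1,h_2$ are linearly independent in $L^2(G)$. Put $u=u_{h_1}$ and $J=\{g:\partial_gu\not\equiv0\}$. The set $J$ is nonempty by (A.2).

By analyticity, there is a point where $\partial_gu\ne0$ for all $g\in J$. Near it, use $u$ as a coordinate in place of one such $y_g$. Step 1 then gives $u_{h_2}=F(t,u)$ with $F$ analytic. By (A.2), $F_{uu}\not\equiv0$. Restrict attention to a product of open balls $O_1\times B_1$ on which $F_{uu}(t,u)$ and all $\partial_gu$, $g\in J$, are nonzero.

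Both $u$ and $F(t,u)$ satisfy (A.1), so the chain rule yields
$$(\partial_gu)^2=-2F_{t_g}(t,u)/F_{uu}(t,u).$$
Taking the gradient in $y$ shows that $\partial_g\nabla u$ is parallel to $\nabla u$ for $g\in J$. For $g\notin J$ it is zero. Hence the unit vector $\nabla u/\|\nabla u\|$ is constant in $y\in B_1$. Call it $\beta(t)$. It is smooth on $O_1$, and $\beta_g(t)\neq0$ exactly when $g\in J$.

For any bounded $h$ and any $v\perp\beta(t)$, Step 1 gives $v'\nabla u_h=0$ on $B_1$, and hence on $\mathbb R^d$. Therefore
$$u_h(t,y)=\chi_h\big(t,\beta(t)'y\big),\qquad t\in O_1,\ y\in\mathbb R^d, \tag{A.4}$$
where $\chi_h(t,z)=u_h(t,z\beta(t))$.

*Step 3: the other directions are Gaussian.* Substitute (A.4) into (A.1), with $\chi=\chi_{h_1}$:
$$\chi_{t_g}+\tfrac12\beta_g^2\chi_{zz}+\chi_z\,\big(y'\partial_{t_g}\beta+\beta_gm_g\big)=0 .$$
Fix $t\in O_1$ and differentiate in $y$ along a vector $v\perp\beta$. The analytic function $\chi_z(t,\cdot)$ has only isolated zeros. So the posterior covariance $C(y)=\nabla m(t,y)$ satisfies
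$$(C(y)v)_g=-v'\partial_{t_g}\beta/\beta_g\qquad\text{for all }g\in J,\ v\perp\beta,\ y\in\mathbb R^d. \tag{A.5}$$

If $v$ is supported on $J^c$, the right side is zero. Thus $C(y)$ is block diagonal with respect to $J$ and $J^c$. Let $\mathcal V$ be the space of vectors supported on $J$ and orthogonal to $\beta$. By (A.5), $C(y)v=C(0)v$ for all $v\in\mathcal V$.

Choose $\alpha$ supported on $J$ to minimize $\alpha'C(0)\alpha$ subject to $\alpha'\beta=1$. A minimizer exists because the quadratic is nonnegative. Its first-order condition gives $\alpha'C(y)v=0$ for all $v\in\mathcal V$ and all $y$.

Write $y=z\alpha+v+w$, with $v\in\mathcal V$ and $w$ supported on $J^c$. In these coordinates the Hessian of $\log M_1$ has no cross terms between $z$, $v$, and $w$, and its $v$-block is constant. By (A.4), $u_h$ depends only on $z$. Let $\tilde{\mathbb E}$ denote expectation under $\tilde G\propto e^{-\theta'T\theta/2}G$, and put $\omega=\alpha'\theta$. We obtain
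$$\tilde{\mathbb E}\big[h\,e^{z\omega+v'\theta+w'\theta}\big]=\tilde{\mathbb E}\big[h\,e^{z\omega}\big]\;e^{v'm(t,0)+v'C(0)v/2}\;\tilde{\mathbb E}\big[e^{w'\theta}\big].$$

Every linear function of $\tilde\xi=\theta_J-\beta_J\omega$ has the form $v'\theta$ with $v\in\mathcal V$. Hence $(\omega,s)$, $\tilde\xi$, and $\theta_{J^c}$ are independent under $\tilde G$, and $\tilde\xi$ is Gaussian. It follows that
$$h=\tilde{\mathbb E}[h\mid\omega,\tilde\xi,\theta_{J^c}]=\tilde{\mathbb E}[h\mid\omega]$$
for every bounded $h=h(s)$. So $s$ is almost surely a function of $\omega$, under $\tilde G$ and under the equivalent measure $G$.

*Step 4: removing the tilt.* The factor $e^{\theta'T\theta/2}$ splits across $J$ and $J^c$, so these blocks remain independent under $G$. Write $\tilde\xi=\xi_0+A\zeta$, where $A$ is injective and $\zeta$ is standard normal under $\tilde G$. (If $\tilde\xi$ is constant, we are done.) Under $G$, the conditional density of $\zeta$ given $\omega$ is proportional to
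$$\exp\Big\{-\tfrac12\zeta'(I-A'T_JA)\zeta+(\xi_0+\beta_J\omega)'T_JA\zeta\Big\}.$$
It must be integrable, so $I-A'T_JA\succ0$. Thus $\theta_J$ given $\omega$ is Gaussian, with constant covariance and a mean affine in $\omega$. This is condition 2 of Definition 1. ∎

**Lemma A.2 (Analyticity).** *Under Assumption 2, the value $U$ of every polynomial objective is real-analytic on $(0,\infty)^d$.*

*Proof.* Fix $t^0$, with matrix $T_0$. Write $m=m(t^0,y)$ and $C=\nabla m$, and choose $\Lambda>0$ with $C\preceq\Lambda I$ for all $y$. Let $T=T_0+D$, with $D$ diagonal and small. For $\Lambda\|D\|<1$, the map $y\mapsto y+Dm$ is a diffeomorphism of $\mathbb R^d$. Put
$$z=y-T_0m,\qquad N_h(D,y)=\mathbb E\big[h\,e^{-(\theta-m)'D(\theta-m)/2}\,\big|\,Y_{t^0}=y\big].$$
Completing squares gives
$$M_h(t,y+Dm)=M_1(t^0,y)\,e^{m'Dm/2}N_h,\qquad\varphi_T(y+Dm)\,e^{m'Dm/2}=\varphi_{T_0}(y)\frac{\varphi_T(z)}{\varphi_{T_0}(z)} .$$
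Changing variables in $U(t)=\int\Psi(u_h)\,\varphi_TM_1\,dy$ therefore yields
$$U(t)=\mathbb E\Big[\Psi\Big(\frac{N_h}{N_1}\Big)\,N_1\,\frac{\varphi_T(z)}{\varphi_{T_0}(z)}\,\det(I+DC)\Big], \tag{A.6}$$
with the integrand evaluated at $y=Y_{t^0}$.

The bound on the Hessian of $\log M_1$ implies $\mathbb E[e^{v'(\theta-m)}\mid y]\le e^{\Lambda\|v\|^2/2}$. Averaging over $v\sim\mathcal N(0,I/(2\Lambda))$ gives
$$\mathbb E\big[e^{\|\theta-m\|^2/(4\Lambda)}\mid y\big]\le2^{d/2}.$$
Hence, for complex $D$ in a neighborhood of zero that does not depend on $y$, $N_h$ is holomorphic and uniformly bounded, and $|N_1-1|\le1/2$. The determinant is also uniformly bounded.

The density ratio in (A.6) has modulus at most $K e^{K\|D\|\|z\|^2}$ for a constant $K$. Now $z=\mathbb E[T_0^{1/2}Z\mid Y_{t^0}]$, so Jensen's inequality gives $\mathbb Ee^{\epsilon\|z\|^2}<\infty$ for small $\epsilon>0$. The integrand is thus holomorphic in $D$ near zero and has an integrable envelope. Its expectation is holomorphic. ∎

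### A.2 Proof of Theorem 1

Assume (c). Then $X_{J^c}$ is independent of $(\omega,X_J)$. Given $\omega$, the vector $X_J$ is Gaussian with mean $T_J^{1/2}(b\omega+\mathbb E\xi)$ and covariance $I+T_J^{1/2}\Omega T_J^{1/2}$. By sufficiency, the experiment about $\omega$ is equivalent to observing $\kappa(t)^{1/2}\omega$ plus standard normal noise. These experiments are ordered by garbling. This proves (b) and the claim about (1). Clearly (b) implies (a).

Assume (a) for the budget set with costs $c$. By (A.3) and continuity, the open set
$$O=\{t\in(0,\infty)^d:c't<1,\ U_*(t)<U_*(1/c_1,0)\}$$
is nonempty. Fix $t\in O$. The design $(1/c_1,0)$ must dominate $t$, and $t$ dominates $0$.

Consider the set of $\tau\in[0,1/c_1]$ for which $(\tau,0)$ dominates $t$, and the set for which $t$ dominates $(\tau,0)$. They are closed and nonempty, and they cover the interval. So they intersect, and $t$ is tied with some $(\tau,0)$. Lemma A.1 gives (c). ∎

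### A.3 Proof of Corollary 1

Assumption 1(ii) holds because $\sum_g\pi_g\operatorname{Cov}(\theta_g,s)=\operatorname{Var}(s)>0$.

(i) The stated condition is Gaussian index structure with $\omega=s$. Conversely, under Definition 1,
$$s-(\pi_J'b)\,\omega=\pi_J'\xi+\pi_{J^c}'\theta_{J^c}$$
is both a function of $\omega$ and independent of it. It is therefore constant. Since $V\succ0$ and all $\pi_g>0$, $J$ contains every stratum and $\alpha$ is proportional to $\pi$. Normalizing $\omega=s$ gives $b=V\pi/(\pi'V\pi)$.

(ii) A Gaussian prior with covariance $V$ has the same $b$ and $\Omega$. Computing its posterior variance of $s$ in two ways gives
$$\pi'(V^{-1}+T)^{-1}\pi=\big(1/\operatorname{Var}(s)+\kappa(t)\big)^{-1}.$$

(iii) We use Cramér's theorem: independent summands of a Gaussian variable are Gaussian. With independent strata, every $b_g$ is nonzero, so some $v\perp b$ has no zero coordinate. Since $v'\theta=v'\xi$ is Gaussian, so is each $\theta_g$.

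With a second weight vector $\tilde\pi$, choose $v\perp V\tilde\pi$ such that $v'b\ne0$. Then $v'\theta=(v'b)s+v'\xi$ is Gaussian. Hence $s$ is Gaussian, and so is $\theta$. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

**Theorem 2.** Suppose some polynomial objective has a gradient that is linearly independent of that of $U_*$ at one point of $(0,\infty)^d$. Then some $2\times2$ minor is a nonzero analytic function, by Lemma A.2. Its zero set is null. At any other point there is a direction along which one value rises and the other falls, which proves the theorem.

It remains to rule out the case in which every such gradient is everywhere linearly dependent with that of $U_*$. We show that Lemma A.1 would then apply.

Raising $t_1$ by $\epsilon$ adds $\epsilon\theta_1+\sqrt\epsilon Z_0$ to the first coordinate of $Y_t$, where $Z_0$ is an independent standard normal. By sufficiency and orthogonality, $U_*$ rises by the mean square of the change in $u_{h_*}$. Dividing by $\epsilon$ and applying Fatou's lemma gives
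$$\partial_{t_1}U_*(t)\ge\mathbb E\big[(\partial_1u_{h_*}(t,Y_t))^2\big].$$
If the right side is zero, $u_{h_*}(t,\cdot)$ does not depend on $y_1$, and so $U_*(t)=U_*(0,t_{-1})$. Thus, on $(0,\infty)^d$,
$$U_*(t)>U_*(0,t_{-1})\ \Longrightarrow\ \partial_{t_1}U_*(t)>0. \tag{A.7}$$

Define the open set
$$O=\{t\in(0,\infty)^d:U_*(0,t_{-1})<U_*(t)<U_*(1,0)\}.$$
By (A.3), some $\tau$ satisfies $U_*(0)<U_*(\tau,0)<U_*(1,0)$. All positive designs near $(\tau,0)$ lie in $O$, so $O$ is nonempty.

Fix $t\in O$ and $r\in(0,1]$. Monotonicity gives $U_*(0,rt_{-1})<U_*(t)<U_*(1,rt_{-1})$. Hence some $\tau(r)\in(0,1)$ solves
$$U_*(\tau(r),rt_{-1})=U_*(t).$$
By (A.7), the $t_1$-derivative is positive at every solution. So the solution is unique, $\tau(1)=t_1$, and $\tau(r)$ is smooth by the implicit function theorem.

Along this path $U_*$ is constant and has nonzero gradient. Every polynomial objective has a parallel gradient, so its value is constant too. Let $r\to0$ along a sequence on which $\tau(r)$ converges to some $\tau_0$. By continuity, $t$ is tied with $(\tau_0,0)$. Lemma A.1 now gives Gaussian index structure, contrary to hypothesis. ∎

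**Corollary 2.** Let $U_1,U_2$ be the two values and $\mathcal Z$ the exceptional null set. Each $t_g(\cdot)$ has one critical point, so $\mathcal Z'=\{e:t(e)\in\mathcal Z\}$ is null. At a common interior optimum,
$$t_g'(e_g)\,\partial_{t_g}U_i(t(e))=\lambda_i\pi_gc_g,\qquad\lambda_i>0,\quad i=1,2 .$$
Thus every $t_g'(e_g)$ is nonzero, the two gradients are parallel, and $e\in\mathcal Z'$.

The budget binds. With $\bar U(e)=U_1(t(e))$, this gives
$$c_g=\frac{B\,\partial_{e_g}\bar U(e)}{\pi_g\sum_je_j\,\partial_{e_j}\bar U(e)} .$$
This map is smooth where its denominator is positive, so it sends $\mathcal Z'$ to a null set of cost vectors. ∎

### A.5 Proof of Theorem 3

Put $\mu_i=P_1^{1/2}\vartheta_i$ and $\nu_i=P_2^{1/2}\vartheta_i$. Let $p_i$ and $q_i$ be the densities of $\mathcal N(\mu_i,I)$ and $\mathcal N(\nu_i,I)$, and write $p_i(D)=\int_Dp_i$. Since $f$ separates the atoms, Blackwell's (1953) theorem applies: $P_1$ dominates $P_2$ if and only if a single Markov kernel maps each $p_i$ to $q_i$. We use the identity
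$$\log\frac{p_i}{p_j}(\mu_i+x)=x'(\mu_i-\mu_j)+\tfrac12\|\mu_i-\mu_j\|^2 \tag{A.8}$$
and its analogue for $q$.

**Part (i).** For $\lambda\ge0$, the function $\phi(p)=p_i\prod_{j\ne i}(p_i/p_j)^{\lambda_j}$ is convex and homogeneous of degree one. Jensen's inequality gives $\int\phi(p)\ge\int\phi(q)$. By (A.8),
$$\log\int\phi(p)=\tfrac12\sum_j\lambda_j\|\mu_i-\mu_j\|^2+\tfrac12\Big\|\sum_j\lambda_j(\mu_i-\mu_j)\Big\|^2 .$$
Replace $\lambda$ by $r\lambda$, divide by $r^2$, and let $r\to\infty$.

**Part (ii).** The kernel will have two components. The first sends a small share of the observations to outputs without exceeding any target density $q_j$. The second fills the shortfall exactly.

Let $v_d$ be the volume of the unit ball. The function
$$H(z)=v_d^{-1}\exp\big\{-\tfrac12\|z\|^2+\tfrac12(\gamma\|z\|+1)^2\big\}$$
is integrable because $\gamma<1$. Choose $\epsilon\in(0,1)$, then $R\ge1$, then $L>2R$, so that
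$$\epsilon\int H\le\frac14,\qquad\int_{\|z\|>R}H\le\frac{\epsilon}{4k},\qquad\frac{1-\gamma^2}{2}\ell^2-2R\ell\ge\log(2k)\ \text{ for all }\ell\ge L .$$
The balls $A_i$ of radius $R$ about $\mu_i$ are disjoint. Let $w(x)=\epsilon$ on their union and $w(x)=1$ elsewhere.

*Step 1: a kernel that does not overshoot.* The map $\mu_i\mapsto\nu_i$ is $\gamma$-Lipschitz. By Kirszbraun's theorem, it extends to a $\gamma$-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$. Let $K_0(\cdot\mid x)$ be the uniform density on the unit ball about $F(x)$.

Where $K_0(y\mid x)>0$, we have $\|y-\nu_j\|\le\gamma\|x-\mu_j\|+1$. Hence $K_0(y\mid x)p_j(x)\le q_j(y)H(x-\mu_j)$. Integrating separately over $A_j$ and its complement gives
$$\int w(x)K_0(y\mid x)p_j(x)\,dx\le\tfrac12q_j(y). \tag{A.9}$$

*Step 2: decisive observations.* Fix $i$ and $z\in\mathbb R^d$, and let $\lambda$ range over probability vectors on $\{j:j\neq i\}$. The minimax theorem gives
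$$\max_{\|x\|\le\gamma\|z\|}\min_{\lambda}\sum_j\lambda_j\big[x'(\mu_i-\mu_j)-z'(\nu_i-\nu_j)\big]
=\min_\lambda\Big[\gamma\|z\|\Big\|\sum_j\lambda_j(\mu_i-\mu_j)\Big\|-z'\sum_j\lambda_j(\nu_i-\nu_j)\Big].$$
The right side is nonnegative by the hypothesis on $\mathcal C$. So the polyhedron
$$\{x:\ x'(\mu_i-\mu_j)\ge z'(\nu_i-\nu_j)\text{ for all }j\}$$
is nonempty, and its point of least norm $x_i(z)$ satisfies $\|x_i(z)\|\le\gamma\|z\|$. This point is piecewise linear in $z$, and hence Borel.

Let $D_i(y)=A_i$ if $\|y-\nu_i\|\le R$. Otherwise let $D_i(y)$ be the unit ball about $\mu_i+x_i(y-\nu_i)$. In both cases, for $x\in D_i(y)$, $j\ne i$, and $\ell=\|\mu_i-\mu_j\|$, (A.8) gives
$$\log\frac{p_i(x)}{p_j(x)}-\log\frac{q_i(y)}{q_j(y)}\ge\frac{1-\gamma^2}{2}\ell^2-2R\ell\ge\log(2k).$$
Consequently,
$$\frac{p_j(D_i(y))}{p_i(D_i(y))}\le\frac{q_j(y)}{2k\,q_i(y)} . \tag{A.10}$$

*Step 3: filling a shortfall.* Fix $y$ and numbers $r_j\in[q_j(y)/2,\,q_j(y)]$. Consider the linear system
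$$\sum_ic_i\,p_j(D_i(y))=r_j,\qquad j=1,\dots,k. \tag{A.11}$$
Substituting $c_i=\zeta_ir_i/p_i(D_i(y))$ turns it into $\zeta=\mathbf 1-E\zeta$. By (A.10), $E$ has zero diagonal and entries in $[0,1/k]$. The map $\zeta\mapsto\mathbf 1-E\zeta$ is a contraction in the maximum norm and preserves $[0,1]^k$.

So (A.11) has a unique solution. It is linear in $r$ and satisfies $0\le c_i\le q_i(y)/p_i(D_i(y))$. If $\|y-\nu_i\|>R$, the ball $D_i(y)$ lies within distance $\gamma\|y-\nu_i\|+1$ of $\mu_i$, and therefore
$$c_i\le H(y-\nu_i). \tag{A.12}$$

*Step 4: reserving the observations used in Step 3.* Let $\mathcal F$ be the set of Borel functions $\psi:\mathbb R^d\to[0,\epsilon]$, which is complete in the supremum norm. For $\psi\in\mathcal F$, put
$$r_j^\psi(y)=q_j(y)-\int(w-\psi)(x)\,K_0(y\mid x)\,p_j(x)\,dx .$$
By (A.9), this lies in $[q_j(y)/2,\,q_j(y)]$. Let $c^\psi(y)$ be the corresponding solution of (A.11), and define
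$$(\Gamma\psi)(x)=\sum_i\int_{\|y-\nu_i\|>R}c_i^\psi(y)\,\mathbf 1\{x\in D_i(y)\}\,dy .$$
The map $\Gamma$ is affine, and (A.12) gives $0\le\Gamma\psi\le\epsilon/4$.

If $\|\psi_1-\psi_2\|_\infty=\delta>0$, write $\psi_1-\psi_2=(\delta/\epsilon)(\psi_+-\psi_-)$ with $\psi_\pm\in\mathcal F$. Then
$$\|\Gamma\psi_1-\Gamma\psi_2\|_\infty=(\delta/\epsilon)\,\|\Gamma\psi_+-\Gamma\psi_-\|_\infty\le\delta/4 .$$
So $\Gamma$ has a fixed point $\psi\in\mathcal F$.

*Step 5: the kernel.* Define
$$K(y\mid x)=(w-\psi)(x)\,K_0(y\mid x)+\sum_ic_i^\psi(y)\,\mathbf 1\{x\in D_i(y)\}\ \ge0 .$$
By (A.11), $\int K(y\mid x)p_j(x)\,dx=q_j(y)$ for every $j$ and $y$.

It remains to check normalization, which follows by matrix inversion as in Farooq et al. (2024, Lemma 12). Since $\Gamma\psi=\psi$,
$$\int K(y\mid x)\,dy=1+\sum_i\delta_i\mathbf 1_{A_i}(x),\qquad\delta_i=\epsilon-1+\int_{\|y-\nu_i\|\le R}c_i^\psi(y)\,dy .$$
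Integrating against $p_j$ gives $\sum_i\delta_i\,p_j(A_i)=0$ for every $j$. The diagonal entries $p_i(A_i)$ are equal, and (A.8) gives $p_j(A_i)\le p_i(A_i)/(2k)$ for $j\ne i$. The matrix is strictly diagonally dominant, so every $\delta_i$ is zero. Thus $K$ is a Markov kernel, which proves (ii).

For the final assertion, compactness of $\mathcal C\cap\{\|v\|=1\}$ provides $\gamma<1$. The separation of the atoms under $NP_1$ is positive and grows like $\sqrt N$. ∎

### A.6 Proof of Corollary 3

(i) The Loewner order always implies dominance, by garbling. If $\mathcal C\cup(-\mathcal C)=\mathbb R^d$, Theorem 3(i) gives the converse.

Otherwise, choose a unit vector $v$ outside this closed set. For some $\lambda>1$, the quadratic form of $I-\lambda vv'$ is positive on $\mathcal C\setminus\{0\}$. By Theorem 3, $2NI$ dominates $N(I+\lambda vv')$ for large $N$, although the difference is not positive semidefinite.

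(ii) If three numbers sum to zero, then after a possible common change of sign at most one is positive. Hence the plane spanned by the differences of any three noncollinear atoms lies in $\mathcal C\cup(-\mathcal C)$. This settles $d=2$. The cone at an interior atom is all of $\mathbb R^d$.

If $k=d+1$, each vector has a unique representation $\sum_jw_j\vartheta_j$ with $\sum_jw_j=0$, and vectors in $\mathcal C$ have at most one positive coefficient. For $d\ge3$, the vectors $\pm(\vartheta_1+\vartheta_2-\vartheta_3-\vartheta_4)$ have two.

(iii) Suppose $t$ dominates every member of its budget set. Comparing it with each single-stratum design, Theorem 3(i) gives
$$\sum_g(c_gt_g)\,\frac{v_g^2}{c_g}\ \ge\ \max_g\frac{v_g^2}{c_g}$$
for all $v$ in a plane of the kind described in (ii). In particular, $t_j>0$ for some $j$. The plane contains a nonzero $v$ with $v_j=0$. For this $v$, the left side is at most $(1-c_jt_j)\max_gv_g^2/c_g$, a contradiction. ∎
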